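# Computing Equilibria in Two-Player Zero-Sum Stochastic Games with Continuous States and Polynomial Transition Densities

Claude

*Autonomous unpublished manuscript*

## Abstract

Bonomi, Gatti, Panozzo, and Restelli gave a convergent algorithm for $\epsilon$-approximate Markov perfect equilibria of zero-sum discounted games with finitely many states, polynomial data, and a switching controller. We drop the switching controller and let the state range over a finite union of cubes, with actions in $[0,1]$, polynomial rewards, and polynomial transition densities. We compute an $\epsilon$-equilibrium deterministically, in time polynomial in the size of the game, the degree, $\log(1/\epsilon)$, and $\log(1/(1-\gamma))$, where $\gamma$ is the discount factor. Two parameters must be fixed: the dimension of the cubes, and the *interaction rank*, which counts the terms coupling the two agents' actions at non-isolated states. With unbounded rank the problem is #P-hard, already in dimension one with a single controller. The algorithm is a reduction to the recent extremal-price search for finite games. It also applies to non-polynomial games with bounded transition densities of finite rank, given oracles for sampling and for Bellman backups.

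## Introduction

Stochastic games (Shapley 1953) are the basic model of repeated conflict in a changing environment, and their standard solution concept is the Markov perfect equilibrium (MPE). Equilibria are usually irrational, so one computes an $\epsilon$-approximate MPE ($\epsilon$-MPE). Since numbers are written in binary, a polynomial-time algorithm may depend on the accuracy and the discount factor only through powers of $\log(1/\epsilon)$ and $\log(1/(1-\gamma))$.

When actions are real numbers, the best understood games are the polynomial ones. One-shot polynomial games have finitely supported optimal strategies (Dresher, Karlin, and Shapley 1950), which can be found by semidefinite programming (Parrilo 2006). Shah and Parrilo (2007) extended this to stochastic games with a single controller. Bonomi et al. (2012, Theorem 1) treated switching controllers. Their algorithm returns an $\epsilon$-MPE, with no stated bound on the number of iterations.

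For finitely many states much more is now known, because Shapley's operator is a contraction in the maximum norm. Fixed points of such maps can be approximated with polynomially many queries (Chen, Li, and Yannakakis 2024), in quasipolynomial time (Soleymani and Farina 2026), and, by the *extremal-price* search, in polynomial time (OpenAI 2026; Lu, Xiao, and Fang 2026). Together with a solver for one-shot games, this already gives a polynomial algorithm for the games of Bonomi et al. When the actions are also finite, even undiscounted values can be approximated in polynomial time (Asadi et al. 2026).

These results do not cover a real-valued state, such as a stock or a position, and the two obvious extensions lose the logarithmic bounds. The first is to discretize the states. The value function has kinks at unknown places, and the standard guarantees need a number of grid points polynomial in $1/\epsilon$ and $1/(1-\gamma)$ (Chow and Tsitsiklis 1991; Rust 1997). The second is to work with finitely many moments of the value function. The operator on moments contracts a seminorm whose unit ball need not be a polytope. Neither the maximum-norm algorithm nor its $\ell_p$ counterpart (Fan and Kim 2026) applies to that seminorm, and the bound for plain iteration is proportional to $1/(1-\gamma)$.

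In this paper we obtain logarithmic bounds with a continuum of states. The contributions are as follows.

- For polynomial games of fixed state dimension and fixed interaction rank, we compute an $\epsilon$-MPE in deterministic polynomial time, without a switching controller (Theorem 4). Dimension zero carries no rank condition and contains all the games of Bonomi et al. The new case is positive dimension. There we know of no earlier bound polynomial in the degree and in both logarithms, even with perfect information.
- For arbitrary continuous rewards and bounded transition densities of finite rank, a randomized version uses a number of Bellman backups polynomial in the rank, the density bound, and logarithmic terms (Theorem 10). This number does not otherwise depend on the size or dimension of the state space.
- With unbounded interaction rank the problem is #P-hard (Theorem 11).

The key step is Lemma 1. It extends a guess of the values at polynomially many states to all states, and increases the unknown error of the guess only by an arbitrarily small additive term. Its update is a clipped control variate. Related corrections appear in two-grid methods for integral equations (Atkinson 1997) and in variance-reduced and truncated value iteration (Sidford et al. 2018; Jin et al. 2024). The extremal-price search is used as a black box.

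## Game model and solution concepts

A game has compact metric spaces $S$ of states and $X,Y$ of actions, a continuous reward $r(s,x,y)$, and a discount factor $\gamma=1-\lambda\in(0,1)$. The agents move simultaneously. Agent 1 chooses $x$ to maximize the utility $\mathbb E\sum_{t\ge0}\gamma^t r(s_t,x_t,y_t)$, and agent 2 chooses $y$ to minimize it. With respect to a Borel probability measure $\nu$ on $S$, the next state has density

$$p(s'\mid s,x,y)=\sum_{k=1}^K p_k(s,x,y)\,b_k(s'). \tag{1}$$

The $p_k$ are continuous, and the $b_k$ are Borel with $|b_k|\le1$. Individual terms may be negative, but each density is everywhere nonnegative and has integral one. Call $\mathcal Q$ the set of these densities. Let $B$ be an upper bound on their values and $\Lambda$ an upper bound on $\sum_k|p_k|$.

The game is *polynomial of dimension $d$* if the following hold.

- $X=Y=[0,1]$, and $S$ is a disjoint union of $n$ unit cubes of dimension at most $d$. A cube of dimension zero is an *isolated* state.
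- The measure $\nu$ spreads mass $1/n$ uniformly over each cube.
- Each $b_k$ is a monomial on one cube and zero on the others. On each cube, $r$ and the $p_k$ are polynomials with rational coefficients. All degrees are at most $m$ in each variable.

The input lists $\gamma$ and all coefficients, zeros included, in binary. Its length $L$ bounds $n$, $m$, $K$, and $\log(1/\lambda)$. Summing absolute coefficients gives a $\Lambda$ with $\log\Lambda=O(L)$.

A polynomial game has *interaction rank* at most $\rho$ if, at every non-isolated state $s$, every linear combination of $r(s,\cdot,\cdot)$ and the $p_k(s,\cdot,\cdot)$ can be written with polynomials as

$$g_0(x)+h_0(y)+\sum_{l=1}^{\rho}g_l(x)h_l(y). \tag{2}$$

This is a variant of the rank of Stein, Ozdaglar, and Parrilo (2008). The decomposition need not be given. Games of perfect information have rank zero, whatever their degree. Games of degree at most $\rho$ in one agent's action have rank at most $\rho$. With a switching controller, the transitions at each state depend on one action only, so only the reward contributes to the rank.

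A stationary strategy is a Borel map from states to mixed actions. A pair of them is an $\epsilon$-MPE if, from every initial state, neither agent gains more than $\epsilon$ by any deviation, history-dependent ones included. We take $\epsilon\in(0,1)$ and normalize $0\le r\le\lambda$. In a polynomial game, this adds $O(L)$ to $\log(1/\epsilon)$.

For $\theta\in\mathbb R^K$, consider the one-shot game

$$f_\theta(s,x,y)=r(s,x,y)+\gamma\sum_kp_k(s,x,y)\theta_k .$$

Call $u_\theta(s)$ its mixed value at $s$, truncated to $[0,1]$. With the seminorm $\|\theta\|_*=\sup_{s,x,y}|\sum_kp_k(s,x,y)\theta_k|$, we have

$$\|u_\theta-u_{\theta'}\|_\infty\le\gamma\|\theta-\theta'\|_*\le\Lambda\|\theta-\theta'\|_\infty. \tag{3}$$

Shapley's operator is a $\gamma$-contraction on the continuous functions from $S$ to $[0,1]$. Call $u^*$ its fixed point and put $\theta^*_k=\int b_ku^*\,d\nu$. Then $u^*(s)$ is the value of $f_{\theta^*}(s,\cdot,\cdot)$, and $u^*=u_{\theta^*}$.

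## Equilibrium computation with polynomial games

We first give the algorithm, whose correctness uses only (1). The later subsections show how to carry out its steps in polynomial games.

### Algorithm

Write $[a]_c=\max\{-c,\min\{c,a\}\}$. A *sample* consists of states $s_1,\dots,s_N$ with weights $w_i\ge0$ that sum to one. Let $\delta\le1/2$ be a power of two. The sample is *$\delta$-adequate* if

$$\Big|\int q\psi\,d\nu-\sum_iw_i\,q(s_i)\psi(s_i)\Big|\le\frac c4 \tag{4}$$

for every $q\in\mathcal Q$ and every function

$$\psi=[u_\theta-u^*+t]_c,\qquad \theta\in[-3,3]^K,\quad t\in[-1,1],\quad c\in\{1,\tfrac12,\dots,\delta\}.$$

Since $|\psi|\le c$, this asks only for constant relative accuracy, and so small samples will suffice. Call $v^*=(u^*(s_i))_{i\le N}$.

A *backup* at $\theta$ computes the $K$ integrals $\int b_ku_\theta\,d\nu$ and the $N$ values $u_\theta(s_i)$, each within $\delta/(16\Lambda)$. Algorithm 1 uses backups to turn a guess $v$ for $v^*$ into a guess for $\theta^*$.

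**Algorithm 1** Lift$(v)$

1. Truncate the entries of $v$ to $[0,1]$ and set $\theta=0$.
2. For $c=1,\frac12,\dots,2\delta$, do a backup at $\theta$ and replace $\theta$ by a dyadic vector $\theta'$ whose $k$-th entry is within $\delta/(4\Lambda)$ of
$$\int b_ku_\theta\,d\nu+\sum_iw_i\,b_k(s_i)\,[v_i-u_\theta(s_i)]_c .$$
3. Return $\theta$.

The accuracy in Step 2 allows an error of $\delta/(16\Lambda)$ in each of the integral, the values $u_\theta(s_i)$, the values $b_k(s_i)$, and the final rounding. Every iterate lies in $[-3,3]^K$ and needs $O(\log(\Lambda/\delta))$ bits per entry.

**Lemma 1.** *If the sample is $\delta$-adequate, then $\|\mathrm{Lift}(v)-\theta^*\|_*\le\|v-v^*\|_\infty+\delta$ for every $v$.*

*Proof.* Truncation does not increase the distance to $v^*$. Call $t\in[0,1]$ the distance after truncation. We show that a pass with parameter $c$ that starts with

$$\|u_\theta-u^*\|_\infty\le t+c \tag{5}$$

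ends with $\|\theta'-\theta^*\|_*\le t+c/2$. By (3), condition (5) then holds at the next pass. It holds at the first pass, where $c=1$, and the last pass gives the lemma.

Fix $q=p(\cdot\mid s,x,y)$. By (1), the number $\sum_kp_k(s,x,y)(\theta'_k-\theta^*_k)$ is within $\delta/4\le c/4$ of

$$E=\int q\,(u_\theta-u^*)\,d\nu+\sum_iw_i\,q(s_i)\,[v_i-u_\theta(s_i)]_c .$$

It therefore suffices to prove $|E|\le t+c/4$.

Put $g=u_\theta-u^*+t$ and $\psi=[g]_c$. By (5) we have $g\ge-c$, so $g\ge\psi$ everywhere. At a sampled state, $v_i\ge u^*(s_i)-t$ gives $v_i-u_\theta(s_i)\ge-g(s_i)$. Clipping is odd and nondecreasing, so $[v_i-u_\theta(s_i)]_c\ge-\psi(s_i)$. Using $q\ge0$, $\int q\,d\nu=1$, and (4), we obtain

$$E+t\ \ge\ \int q\psi\,d\nu-\sum_iw_i\,q(s_i)\psi(s_i)\ \ge\ -\frac c4 .$$

For the upper bound, put $g=u_\theta-u^*-t\le c$ and $\psi=[g]_c$. Now $g\le\psi$ and $[v_i-u_\theta(s_i)]_c\le-\psi(s_i)$. Hence (4) gives $E-t\le c/4$. □

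The procedure never uses $t$. By (3), the map $v\mapsto(u_{\mathrm{Lift}(v)}(s_i))_i$ shrinks the distance to $v^*$ by the factor $\gamma$, up to an additive $\delta$. This map need not be a contraction, or even continuous. The following search requires neither.

**Theorem 2** (Extremal prices; OpenAI 2026, in the form proved by Lu, Xiao, and Fang 2026, Theorem 3). *Given integers $N,R\ge1$, a deterministic algorithm queries vectors $\pi\in\mathbb Q^N$, receives answers $z\in\{-1,1\}^N$, and outputs $\bar\pi\in\mathbb Q^N$. Its bit time, including the lengths of the queries, is polynomial in $N$ and $\log(R+1)$.*

*Let $a_{i,h}\in[-R,R]$ be integers, for $i\le N$ and $h=\pm1$. Suppose that at every query $z_i=h$ whenever $a_{i,h}-h\pi_i$ is nonnegative and maximal among all pairs $(i,h)$. Then $h\bar\pi_i\ge a_{i,h}$ for all $i$ and $h$.*

**Algorithm 2** Equilibrium search

1. Set $\Delta=\epsilon\lambda/10$. Let $\delta$ be the largest power of two not exceeding $\lambda\Delta/8$.
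2. Choose a $\delta$-adequate sample.
3. Run the search of Theorem 2 with $R=2/\delta$. At a query $\pi$, compute $\theta=\mathrm{Lift}(\delta\pi)$ and numbers $\hat v_i$ within $\delta$ of $u_\theta(s_i)$. Answer $z_i=1$ if $\hat v_i>\delta\pi_i$, and $z_i=-1$ otherwise.
4. Return $\mathrm{Lift}(\delta\bar\pi)$.

**Lemma 3.** *Given a $\delta$-adequate sample, Algorithm 2 returns $\theta$ with $\|\theta-\theta^*\|_*\le\Delta$. The number of backups is polynomial in $N$ and $\log(1/\delta)$.*

*Proof.* We follow the argument used for contractions by Lu, Xiao, and Fang (2026, Lemma 4). Put

$$a_{i,h}=\lfloor(hv_i^*-\Delta/2)/\delta\rfloor\in[-R,R].$$

At a query $\pi$, write $v=\delta\pi$. Lemma 1 and (3) give $\|\hat v-v^*\|_\infty\le\gamma\|v-v^*\|_\infty+2\delta$.

Suppose that $a_{i,h}-h\pi_i$ is nonnegative and maximal, and call $D=h(v_i^*-v_i)$. Nonnegativity gives $D\ge\Delta/2$, and maximality gives $\|v-v^*\|_\infty\le D+\delta$. Thus

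$$h(\hat v_i-v_i)\ge D-\gamma(D+\delta)-2\delta\ge\lambda\Delta/2-3\delta>0,$$

and the answer is $z_i=h$. Theorem 2 now gives $\|\delta\bar\pi-v^*\|_\infty\le\Delta/2+\delta$. By Lemma 1, the output has error at most $\Delta/2+2\delta\le\Delta$. Each query takes $O(\log(1/\delta))$ backups. □

This leads to the main result.

**Theorem 4.** *Fix $d$ and $\rho$. Given a polynomial game of dimension $d$ and interaction rank at most $\rho$, Algorithm 2 can be run deterministically in time polynomial in $L$ and $\log(1/\epsilon)$, and its output describes an $\epsilon$-MPE.*

*At any state, the two mixed actions are finitely supported and rational. They are computed from the output and polynomially many bits of the state, again in polynomial time.*

*Proof.* We have $\log(1/\delta)=O(L+\log(1/\epsilon))$. Lemma 5 below gives an explicit adequate sample of polynomial size. By Lemma 3 there are polynomially many backups, each at a vector of polynomial length. Lemmas 6 and 8 perform each backup in polynomial time. Lemma 9 and the construction after it recover the strategies. □

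### Sample construction

We use the following facts about real algebra with a *fixed* number of variables (Collins 1975; Basu, Pollack, and Roy 2006, Chapters 11 and 14).

- Quantifiers can be eliminated so that the number and degrees of the output polynomials are polynomial in those of the input. This holds for arbitrary real coefficients. For rational coefficients the elimination takes polynomial time.
- Given rational polynomials, one can compute in polynomial time a cylindrical decomposition into cells on which they all have constant sign, with a quantifier-free formula for each cell.

By (2) and Carathéodory's theorem, at a non-isolated state each agent has an optimal mixed action in $f_\theta$ with at most $\rho+2$ atoms. Hence the one-shot value at $s$ equals $z$ exactly when

$$\exists\alpha,x_1,\dots,x_{\rho+2}\ \forall y:\ \sum_j\alpha_jf_\theta(s,x_j,y)\ge z$$

and

$$\exists\alpha,y_1,\dots,y_{\rho+2}\ \forall x:\ \sum_j\alpha_jf_\theta(s,x,y_j)\le z, \tag{6}$$

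where $\alpha$ ranges over probability vectors. So on each cube of positive dimension, the graph of $u_\theta$ is defined by a formula whose numbers of variables and polynomials depend only on $d$ and $\rho$.

**Lemma 5.** *For fixed $d$ and $\rho$, there is an $M$ polynomial in $n$ and $m$ with the following property. Take the midpoint grid with $M$ points per axis on each cube, with equal weights of total $1/n$ per cube. This sample is $\delta$-adequate for every $\delta$.*

*Proof.* We first bound the densities. The Legendre polynomial of degree $j$ on $[0,1]$ is bounded by one and has squared $L^2$ norm $1/(2j+1)$. Since $\sum_{j\le m}(2j+1)=(m+1)^2$, expanding in products of these polynomials gives $\sup|q|\le(m+1)^{2d}\int|q|\,ds$ on each cube. The last integral is at most $n$, so we may take $B=n(m+1)^{2d}$.

Isolated states contribute no error to (4). On any other cube, consider a set $\{q\psi>a\}$. Recall that $u^*=u_{\theta^*}$. By (6), the intersection of this set with an axis-parallel line is defined by a formula with a bounded number of variables and polynomials, of degree $O(m+1)$. It is therefore a union of at most $\kappa=(m+2)^{C}$ intervals, where $C$ depends only on $d$ and $\rho$.

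The fraction of the $M$ midpoints that lie in such a union differs from its length by at most $\kappa/M$. Replace Lebesgue measure by the grid measure one coordinate at a time. By Fubini's theorem, the measure of $\{q\psi>a\}$ changes by at most $d\kappa/M$ in total. Integrating over $a\in[-Bc,Bc]$ and averaging over the cubes bounds the left side of (4) by $2Bcd\kappa/M$. Any positive integer $M\ge8Bd\kappa$ suffices. □

### Backup computation

The values at sampled and isolated states come from one-shot games. The next lemma is a bit-complexity version of the result of Parrilo (2006), and it needs no rank condition. A mixed action is *$\eta$-optimal* if it guarantees the value up to $\eta$.

**Lemma 6.** *For a rational polynomial payoff $f$ on $[0,1]^2$, one can compute the value within $\eta$, and finitely supported rational $\eta$-optimal mixed actions, in time polynomial in the length of $f$ and $\log(1/\eta)$.*

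*Proof.* Take a grid $G=\{0,2^{-k},\dots,1\}$ such that rounding one action changes $f$ by at most $\eta/2$. A polynomially large $k$ achieves this. It suffices to solve the game on $G\times G$ exactly.

A univariate polynomial can be optimized over $G$ in polynomial time: isolate the roots of its derivative, and inspect the adjacent grid points and the endpoints. So we can optimize linear functions over $\Pi=\operatorname{conv}\{(x,\dots,x^m):x\in G\}$. By the equivalence of optimization and separation, we can also separate over $\Pi$ (Grötschel, Lovász, and Schrijver 1988, Theorem 6.4.9).

The expected payoff $f(\mu,y)$ is affine in agent 1's moment vector $\mu$. Thus the polyhedron

$$\{(\mu,z):\mu\in\Pi,\ z\le f(\mu,y)\text{ for all }y\in G\}$$

has a polynomial-time separation oracle and inequalities of polynomial length. Maximize $z$ over it. Then write the optimal $\mu$ as a convex combination of vertices of $\Pi$ (ibid., Theorem 6.5.11). Agent 2 is treated in the same way. □

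It remains to integrate $b_ku_\theta$ over a cube of positive dimension. For rational $\theta$, eliminating the quantifiers in (6) gives a quantifier-free formula for its graph in polynomial time. High-precision integration over semialgebraic sets was studied by Lairez, Mezzarobba, and Safey El Din (2019). We need a bound that is also polynomial in the description of the set, so we give a proof. Subdividing according to the signs of derivatives is an idea of Yomdin and Gromov (Gromov 1987).

**Lemma 7.** *For $k\ge2$, one can compute in time polynomial in $k$ rational nodes $\tau_i\in(0,1)$ and weights $\omega_i$ such that*

$$\Big|\int_0^1h-\sum_i\omega_ih(\tau_i)\Big|\le3\cdot2^{-k}$$

*for every $C^k$ function $h:(0,1)\to[-1,1]$ whose $k$-th derivative is monotone.*

*Proof.* Let $0<a<\min\{\tau,1-\tau\}$. The $k$-th forward and backward differences of $h$ at $\tau$, with step $a/k$, have absolute value at most $2^k$. So on each side of $\tau$ there is a point where $|h^{(k)}|\le(2k/a)^k$. By monotonicity,

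$$|h^{(k)}(\tau)|\le\big(2k/\min\{\tau,1-\tau\}\big)^k.$$

Discard the two end intervals of length $2^{-k}$. For $1\le j<k$, cut $[2^{-j-1},2^{-j}]$ and its mirror image about $1/2$ into 16 equal pieces each. A piece of length $\ell$ is at distance at least $16\ell$ from $0$ and $1$. Interpolating $h$ at $k$ equally spaced points of the piece therefore has error at most

$$\frac{\ell^k}{k!}\Big(\frac{2k}{16\ell}\Big)^k\le(e/8)^k\le2^{-k}.$$

Integrating the interpolants gives the rule. □

**Lemma 8.** *Fix $d$. Given a quantifier-free formula with dense rational polynomials for the graph of a function $g:[0,1]^d\to[-1,1]$, one can compute $\int g$ within $2^{-k}$ in time polynomial in $k$ and the length of the formula.*

*Proof.* It suffices to reach error $4\cdot2^{-k}$ for $k\ge2$. We use induction on $d$. For $d=0$, use bisection.

For $d\ge1$, write points of the graph as $(s',\tau,z)$ with $s'\in[0,1]^{d-1}$. Let $\mathcal P$ contain the polynomials of the formula and all their derivatives in $z$. For $P\in\mathcal P$, put $\mathcal D=P_z\partial_\tau-P_\tau\partial_z$ and

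$$R_1=-P_\tau,\qquad R_{j+1}=P_z\,\mathcal DR_j-(2j-1)R_j\,\mathcal DP_z .$$

Along a smooth solution of $P=0$ with $P_z\ne0$, implicit differentiation gives $\partial_\tau^jz=R_j/P_z^{2j-1}$. The recurrence is linear in $R_j$, so $R_{k+1}$ has polynomial degree and bit length. Compute a cylindrical decomposition for $\mathcal P$ and all these polynomials $R_{k+1}$.

The graph of $g$ is a union of cells. Over an open cell $C$ of the cube, it is a single continuous section. Some nonzero polynomial of the formula vanishes on this section, since otherwise the graph would contain an open set. That polynomial is not identically zero on $C\times\mathbb R$, so one of its $z$-derivatives is nonzero somewhere on the section, and hence everywhere on it. Thus some $P\in\mathcal P$ satisfies $P=0$ and $P_z\neq0$ on the section. It follows that $g$ is analytic on $C$ and that $\partial_\tau^{k+1}g$ has constant sign there.

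Write $C=\{(s',\tau):s'\in C',\ \xi(s')<\tau<\zeta(s')\}$. Define

$$g_{C,i}(s')=(\zeta(s')-\xi(s'))\;g\big(s',\ \xi(s')+\tau_i(\zeta(s')-\xi(s'))\big)$$

on $C'$, and $g_{C,i}=0$ elsewhere. Apply Lemma 7 on every fiber. The cells that are not open have measure zero, so

$$\Big|\int g-\sum_{C,i}\omega_i\int g_{C,i}\Big|\le3\cdot2^{-k}.$$

There are polynomially many functions $g_{C,i}$. Each is bounded by one and has $d-1$ arguments. A formula for its graph is obtained by eliminating a bounded number of quantifiers. By induction, we compute each $\int g_{C,i}$ within $2^{-k}/\sum_{C,i}|\omega_i|$, which requires polynomially many bits. The recursion has fixed depth, so the total time is polynomial. □

### Strategy recovery

**Lemma 9.** *Let $\|\theta-\theta^*\|_*\le\Delta$. Any two stationary strategies that are $3\Delta$-optimal in $f_\theta(s,\cdot,\cdot)$ at every state $s$ form an $\epsilon$-MPE.*

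*Proof.* Since $|f_\theta-f_{\theta^*}|\le\Delta$, both strategies are $5\Delta$-optimal in $f_{\theta^*}$. If agent 1 follows her strategy, then against any opponent

$$\mathbb E\big[r(s_t,x_t,y_t)+\gamma u^*(s_{t+1})-u^*(s_t)\big]\ge-5\Delta .$$

Multiplying by $\gamma^t$ and summing shows that the utility is at least $u^*(s_0)-5\Delta/\lambda$. Likewise, agent 2 keeps it at most $u^*(s_0)+5\Delta/\lambda$. No deviation gains more than $10\Delta/\lambda=\epsilon$. □

In a polynomial game, truncate the coordinates of the current state to polynomially many bits, enough to change $f_\theta$ by at most $\Delta$. Apply Lemma 6 at the truncated state with $\eta=\Delta$. The resulting mixed actions are $3\Delta$-optimal at the true state. They are piecewise constant in the state, and hence Borel.

## Equilibrium approximation with non-polynomial games

Lemmas 1, 3, and 9 hold for every game of the form (1). Strategies as in Lemma 9 exist because $f_\theta$ is uniformly continuous. Only the sample needs a new argument, and a random one works.

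**Theorem 10.** *Consider a game of the form (1) with $0\le r\le\lambda$ and known bounds $B$ and $\Lambda$. Suppose that oracles draw states from $\nu$, evaluate the $b_k$, and perform backups. For $\beta\in(0,1)$, run Algorithm 2 on*

$$N=O\big(B^2\,(K\log(B\Lambda/\delta)+\log(1/\beta))\big)$$

*independent draws with equal weights. With probability at least $1-\beta$, the output describes an $\epsilon$-MPE in the sense of Lemma 9. The number of oracle calls, the number of bits requested from them, and the remaining bit time are polynomial in $B$, $K$, and $\log(\Lambda/(\epsilon\lambda\beta))$.*

*Proof.* By Lemma 3, it suffices to show that the sample is $\delta$-adequate with probability at least $1-\beta$. We choose three nets.

- The coefficient vectors of the densities lie in an $\ell_1$ ball of radius $\Lambda$. So $\mathcal Q$ contains a uniform $1/32$-net of size at most $(1+64\Lambda)^K$.
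- For $\theta\in[-3,3]^K$, take a grid of mesh $\delta/(32B\Lambda)$.
- For $t\in[-1,1]$, take a grid of mesh $\delta/(32B)$.

The logarithm of the number of resulting quadruples $(q,\theta,t,c)$ is $O(K\log(B\Lambda/\delta))$. By (3), moving to the nets changes $q\psi/c$ by at most $1/32+1/16=3/32$ everywhere.

Each function $q\psi/c$ takes values in $[-B,B]$. By Hoeffding's inequality, its sample mean is within $1/16$ of its integral, except with probability $2\exp(-N/(512B^2))$. A union bound makes this hold for all the quadruples at once. Since $2\cdot3/32+1/16=1/4$, condition (4) follows. □

A suitable representation always has $B\le K$ and $\Lambda\le K^2$. To see this, choose a basis $q_1,\dots,q_{K'}\in\mathcal Q$ of the span of $\mathcal Q$ with maximal absolute determinant, as for barycentric spanners (Awerbuch and Kleinberg 2008). By Cramer's rule, every density is a combination of the $q_j$ with coefficients in $[-1,1]$. Now use the reference measure $\frac1{K'}\sum_jq_j\,\nu$ and the functions $b_k=q_k/\sum_jq_j$, with $0/0=0$. Given oracles for this representation, the bound of Theorem 10 depends on the transitions only through their rank. This also applies to finite games with many states and low rank.

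## Hardness with unbounded interaction rank

Theorem 10 has no condition on the interaction rank, so that condition is needed only to make the sample deterministic and the backups cheap. It cannot be removed from Theorem 4 unless #P problems can be solved in polynomial time. Our reduction simulates a circuit by linear inequalities, in the spirit of Dobkin, Lipton, and Reiss (1979), and counts by integrating, as in Friedman (1984).

**Theorem 11.** *When the interaction rank is unrestricted and $\epsilon$ is given in binary, computing an $\epsilon$-MPE of a polynomial game is #P-hard under Turing reductions. This holds with one interval and two isolated states, a single controller, and $\gamma=1/2$, even if only the mixed action at one isolated state is requested.*

*Proof.* Let $\varphi$ be a CNF formula in $a$ variables, with $\#\varphi$ satisfying assignments. In this proof rewards are not normalized.

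*A circuit.* Write $t_+=\max\{t,0\}$ and $H=2^{2a+3}$. Starting from $t_0=s\in[0,1]$, put

$$e_i=\big(H(t_{i-1}-\tfrac12)\big)_+-\big(H(t_{i-1}-\tfrac12)-1\big)_+,\qquad t_i=2t_{i-1}-e_i .$$

Outside a set of measure $2^a/H=2^{-a-3}$, the numbers $e_1,\dots,e_a$ are the first binary digits of $s$. Represent literals by $e_i$ and $1-e_i$, and output

$$\Big(1-\sum_{\text{clauses}}\big(1-\text{sum of the literals}\big)_+\Big)_+\in[0,1].$$

This is a circuit with gates $z_i^*=(\ell_i(s,z_1^*,\dots,z_{i-1}^*))_+$, for $i\le g$, where the $\ell_i$ are affine. Its output satisfies

$$\Big|\int_0^1z_g^*\,ds-2^{-a}\#\varphi\Big|\le2^{-a-3}.$$

Let $\Gamma\ge1$ bound the absolute coefficients of the $\ell_i$, and let $Z$ bound $\sum_iz_i^*$. Both can be taken of polynomial length.

*A matrix game.* Take weights $c_i\ge0$ with $c_j\ge2\Gamma\sum_{i>j}c_i$. Agent 1 chooses $\xi\ge0$ with $\sum\xi_i\le g$. Agent 2 chooses $z\ge0$ with $\sum z_i\le Z$. The payoff is

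$$\sum_ic_i\big(z_i+2\xi_i(\ell_i(s,z)-z_i)\big).$$

It is affine in each agent's choice. So it is the mixed extension of a $(g+1)\times(g+1)$ matrix $A(s)$, whose entries are affine in $s$.

The choice $z=z^*$ keeps the payoff at most $\sum c_iz_i^*$. Against an arbitrary $z$, the best $\xi\in\{0,1\}^g$ earns $\sum_ic_i(R_i+|z_i-R_i|)$, where $R_i=(\ell_i(s,z))_+$. We have

$$R_i+|z_i-R_i|\ \ge\ z_i^*+|z_i-z_i^*|-2|R_i-z_i^*|,\qquad |R_i-z_i^*|\le\Gamma\sum_{j<i}|z_j-z_j^*|.$$

By the condition on the weights, these earnings are at least $\sum c_iz_i^*$. Hence $\operatorname{val}A(s)=\sum c_iz_i^*(s)$.

The weights $c_i=(3\Gamma)^{-i}$ are admissible, and they remain so when $c_g$ is replaced by zero. The two resulting values differ by $(3\Gamma)^{-g}z_g^*(s)$. So two integrals $\int\operatorname{val}A(s)\,ds$, computed to polynomially many bits, determine $\#\varphi$.

*A polynomial reward.* Let $L_0,\dots,L_g$ be the Lagrange polynomials for the nodes $i/g$, and let $\chi(x)=\prod_{i=0}^g(x-i/g)$. Put

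$$r(s,x,y)=\sum_{i,j}A_{ij}(s)L_i(x)L_j(y)-C\chi(x)^2+C\chi(y)^2 .$$

Let $G$ be a Lipschitz constant, of polynomial length, for the first sum in each action. If $x$ is at distance $t$ from the nearest node, then $|\chi(x)|\ge t(2g)^{-g}$. Playing $x$ instead of that node thus gains at most

$$Gt-C(2g)^{-2g}t^2\le G^2(2g)^{2g}/(4C).$$

The same holds for agent 2. So a constant $C$ of polynomial length makes $\operatorname{val}r(s,\cdot,\cdot)$ agree with $\operatorname{val}A(s)$ to the required accuracy.

*The stochastic game.* At the initial state the reward is $(1-x)\tau$, for a rational parameter $\tau$. With probability $x$ the next state is uniform in the interval, and otherwise it is a sink with zero reward. In the interval the reward is $r$ and the next state is the sink.

Call $U=\frac12\int_0^1\operatorname{val}r(s,\cdot,\cdot)\,ds$. In an $\epsilon$-MPE, the utility at each state of the interval is within $\epsilon$ of its value. Playing $x=1$ initially therefore earns some $U'$ with $|U'-U|\le\epsilon/2$.

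Let $\bar x$ be the mean initial action. The deviations to $0$ and $1$ give $\bar x(\tau-U')\le\epsilon$ and $(1-\bar x)(U'-\tau)\le\epsilon$. So $\bar x\ge1/2$ implies $U\ge\tau-3\epsilon$, and $\bar x<1/2$ implies $U\le\tau+3\epsilon$. Bisection on $\tau$ finds $U$ within $4\epsilon$. An $\epsilon$ of polynomial length then determines $\#\varphi$. □

## Conclusions

We showed that an $\epsilon$-MPE of a zero-sum polynomial stochastic game with a continuum of states can be computed in polynomial time when the dimension and the interaction rank are fixed. With unbounded interaction rank the problem is #P-hard. For non-polynomial games with bounded transition densities of finite rank, polynomially many backups suffice with high probability.

The exponents inherited from the extremal-price search and from quantifier elimination are large, and we make no claim of practical efficiency. Reducing them is a natural next step. Our results do not cover the undiscounted criterion or transitions of infinite rank, such as deterministic dynamics.

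## References

Asadi, A.; Chatterjee, K.; Ibsen-Jensen, R.; and Totzke, P. 2026. Approximating the values of concurrent stochastic games in polynomial time. arXiv:2612.28612.

Atkinson, K. E. 1997. *The Numerical Solution of Integral Equations of the Second Kind*. Cambridge University Press.

Awerbuch, B., and Kleinberg, R. 2008. Online linear optimization and adaptive routing. *J. Comput. Syst. Sci.* 74(1).

Basu, S.; Pollack, R.; and Roy, M.-F. 2006. *Algorithms in Real Algebraic Geometry*, 2nd ed. Springer.

Bonomi, G.; Gatti, N.; Panozzo, F.; and Restelli, M. 2012. Computing equilibria in two-player zero-sum continuous stochastic games with switching controller. In *AAAI*.

Chen, X.; Li, Y.; and Yannakakis, M. 2024. Computing a fixed point of contraction maps in polynomial queries. In *STOC*.

Chow, C.-S., and Tsitsiklis, J. N. 1991. An optimal one-way multigrid algorithm for discrete-time stochastic control. *IEEE Trans. Automat. Control* 36(8).

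Collins, G. E. 1975. Quantifier elimination for real closed fields by cylindrical algebraic decomposition. In *LNCS* 33.

Dobkin, D.; Lipton, R. J.; and Reiss, S. 1979. Linear programming is log-space hard for P. *Inform. Process. Lett.* 8(2).

Dresher, M.; Karlin, S.; and Shapley, L. S. 1950. Polynomial games. In *Contributions to the Theory of Games*.

Fan, C., and Kim, J. 2026. Polynomial-time fixed-point computation in every fixed $\ell_p$ norm. arXiv:2612.20066.

Friedman, H. 1984. The computational complexity of maximization and integration. *Adv. Math.* 53.

Gromov, M. 1987. Entropy, homology and semialgebraic geometry. *Astérisque* 145–146.

Grötschel, M.; Lovász, L.; and Schrijver, A. 1988. *Geometric Algorithms and Combinatorial Optimization*. Springer.

Jin, Y.; Karmarkar, I.; Sidford, A.; and Wang, J. 2024. Truncated variance reduced value iteration. In *NeurIPS*.

Lairez, P.; Mezzarobba, M.; and Safey El Din, M. 2019. Computing the volume of compact semi-algebraic sets. In *ISSAC*.

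Lu, T.; Xiao, H.; and Fang, Q. 2026. A polynomial algorithm for stochastic mean-payoff games with a fixed number of random positions. arXiv:2611.35463.

OpenAI. 2026. Preprint on strongly polynomial linear programming, Theorems 2 and 8; cited as reported in Asadi et al. (2026) and Lu, Xiao, and Fang (2026).

Parrilo, P. A. 2006. Polynomial games and sum of squares optimization. In *CDC*.

Rust, J. 1997. Using randomization to break the curse of dimensionality. *Econometrica* 65(3).

Shah, P., and Parrilo, P. A. 2007. Polynomial stochastic games via sum of squares optimization. In *CDC*.

Shapley, L. S. 1953. Stochastic games. *Proc. Natl. Acad. Sci. USA* 39(10).

Sidford, A.; Wang, M.; Wu, X.; and Ye, Y. 2018. Variance reduced value iteration and faster algorithms for solving Markov decision processes. In *SODA*.

Soleymani, A., and Farina, G. 2026. A quasipolynomial algorithm for $\ell_\infty$ contractions. arXiv:2610.30122.

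Stein, N. D.; Ozdaglar, A.; and Parrilo, P. A. 2008. Separable and low-rank continuous games. *Int. J. Game Theory* 37(4).
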